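# Low Perplexity Reveals Entailment, Up to a Sharp Threshold in Speaker Rationality

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing arguments that language models can learn entailment from text require a perfect model or an infeasibly large corpus. We prove that low cross-entropy is enough, provided the text comes from cooperative, boundedly rational speakers whose listeners know how they speak. A threshold on two model probabilities then decides entailment, up to any fixed margin, with error linear in the model's excess loss. The bound does not depend on the size of the language, and the speakers' goals and shared circumstances may be unknown. For fully recursive rational speech acts speakers, such a guarantee is possible if and only if the rationality parameter is below 1. Below this threshold, the known distributional entailment test never confuses entailment with near contradiction, and it points in the reversed direction observed in neural language models.

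## 1 Introduction

A language model (LM) is trained to predict text, and it never sees what the text is about. Harris (1954) held that the distribution of linguistic forms reflects their meaning. Bender and Koller (2020) argue that prediction alone cannot yield meaning, and there are formal limits on what ungrounded systems can recover (Merrill et al., 2021; Cheng and Cotterell, 2026).

Merrill, Warstadt, and Linzen (2022), henceforth MWL, proposed a concrete route from form to meaning. They modeled authors as Gricean speakers who weigh information against cost, and derived a test for entailment from four text probabilities. Their work left three problems open.

1. **The test is unsound.** As their erratum explains, following Spector and Chemla, it also accepts some pairs of sentences that nearly contradict each other.
2. **It works backwards in practice.** In neural LMs, entailed continuations receive higher scores than other continuations, where lower scores were expected (Merrill et al., 2024).
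3. **It says nothing about trained LMs.** MWL estimate that counting would need about $10^{17}$ sentences to evaluate the test on ten-word sentences. They doubt that low perplexity would help, because the test uses texts that barely affect the loss.

The third problem matters most, since no actual LM is perfect. This paper determines when a small training loss forces an LM to encode entailment, and the answer addresses the other two problems as well. We change one assumption. MWL let a speaker address an imagined listener, whose beliefs need not be accurate. We require the listener to interpret each utterance correctly, given how speakers actually behave.

The simplest such speakers are the limits of the rational speech acts (RSA) recursion (Frank and Goodman, 2012). For rationality $\alpha<1$, Theorem 1 gives an exact formula for MWL's score of a premise $x$ and hypothesis $y$:

$$g(x,y)=(1-\alpha)\log \Pr[\,y\text{ is true}\mid\text{the author writes }x\text{ and stops}\,].$$

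The score is zero under entailment and negative otherwise, which is the direction found empirically. Theorem 2 extends this conclusion to speakers with unknown goals and with background knowledge that the corpus does not record.

We then turn to imperfect LMs. Theorem 3 shows that excess cross-entropy $\varepsilon$ yields $O(\varepsilon)$ entailment errors when sentence costs are known. Theorem 4 removes the need to know costs, for sentences that are sometimes uttered redundantly. Theorems 5 and 6 show that these results are sharp. In particular, for every $\alpha\ge1$, an LM can have vanishing excess loss while every decoder performs at chance in the worst case.

Our main contribution is thus a reduction from entailment recognition to approximate language modeling, together with the exact range of RSA speakers for which such a reduction exists. To our knowledge, this is the first guarantee on entailment extraction in terms of the loss that LMs are trained to minimize.

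## 2 Definitions

### 2.1 Sentences and Worlds

We largely adopt MWL's setup. Let $\mathcal X$ be a finite set of sentences and $\mathcal W$ a finite set of worlds, understood as belief states of authors. Each sentence $y$ denotes a nonempty set $[\![y]\!]\subseteq\mathcal W$, whose indicator is $[\![y]\!](w)$. A text $z\in\mathcal X^*$ denotes the intersection of the denotations of its sentences. It *entails* $y$ if $[\![z]\!]\subseteq[\![y]\!]$.

The end-of-text symbol $\#$ is true in every world. An *option* is a sentence or $\#$. Each option has a cost $c(y)\in\mathbb R$, shifted so that $c(\#)=0$. Logarithms are natural.

### 2.2 Speakers and Texts

A text is produced in a *situation* $h$, drawn from a finite set. The speaker and listener both know $h$, but the corpus omits it. The pair $(h,w)$ is drawn from a prior that gives each world positive probability. The speaker then draws options from $p(y\mid z,h,w)$, where $z$ is the text so far, until drawing $\#$. Only options true in $w$ are drawn.

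We write $p(z)$ for the probability that a corpus text begins with $z$, so $p(z\#)$ is the probability that it is exactly $z$. We consider only contexts with $p(z)>0$. Throughout, $\tau>0$ is a lower bound on the stopping probabilities $p(\#\mid z)$.

**Definition 1.** The *credence* and the *score* of a sentence $y$ after $z$ are

$$Q(y\mid z)=\Pr\big[w\in[\![y]\!]\ \big|\ z\#\big],\qquad g(z,y)=\log\frac{p(zy)}{p(z\#)}+c(y).$$

The credence is a graded form of entailment, in the spirit of Glickman et al. (2005). If $z$ entails $y$, then $Q(y\mid z)=1$. The converse holds whenever speakers give every true option positive probability, since the posterior after $z\#$ then has support $[\![z]\!]$.

**Example.** In MWL's erratum, $z$ says that the author is outside North America and $y$ says that the author is in a US state. Here $Q(y\mid z)$ is the small share of such authors who are in Hawaii.

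### 2.3 LMs and Decoders

An LM is any distribution $\hat p$ over complete texts. Its *excess loss* is its cross-entropy per text minus that of the ideal LM:

$$\varepsilon=\mathrm{KL}(p\,\|\,\hat p)=\sum_{z\in\mathcal X^*}p(z)\,\mathrm{KL}\big(p(\cdot\mid z)\,\|\,\hat p(\cdot\mid z)\big).$$

A *decoder* uses an LM to label pairs $(z,y)$ with "yes" or "no".

**Definition 2.** Fix a margin $\gamma\in(0,1)$. A label is an *error* if it is "no" and $z$ entails $y$, or if it is "yes" and $Q(y\mid z)\le1-\gamma$. Let

$$\mathrm{err}_\gamma=\sum_{z\in\mathcal X^*,\ y\in\mathcal X}p(zy)\,\mathbf 1[\text{the label of }(z,y)\text{ is an error}].$$

This is the expected number of mislabeled sentences in a corpus text, when each sentence is tested against everything before it. Dividing $\varepsilon$ and $\mathrm{err}_\gamma$ by the mean text length turns both into rates per sentence.

## 3 Recursive Speakers

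We begin with standard RSA speakers in a single situation. Fix a context $z$, and let $\pi$ be the posterior over worlds given $z$. Consider only worlds in the support of $\pi$ and options true in at least one of them. For $\alpha\ge0$, the RSA recursion is

$$L_0(w\mid y)\propto\pi(w)[\![y]\!](w),$$

$$S_n(y\mid w)\propto[\![y]\!](w)\,L_{n-1}(w\mid y)^\alpha e^{-c(y)},\qquad L_n(w\mid y)\propto\pi(w)S_n(y\mid w).$$

**Definition 3.** A speaker is *recursive with rationality* $\alpha$ if, in every context, $p(y\mid z,w)=\lim_n S_n(y\mid w)$.

The recursion is a form of matrix scaling (cf. Wang et al., 2020), so it can be tracked by one vector. We use $Q_n=L_n(\cdot\mid\#)$, the listener's interpretation of silence, and abbreviate $Q_n([\![y]\!])$ to $Q_n(y)$.

**Lemma 1.** For every $\alpha\ge0$, $L_n(\cdot\mid y)$ is $Q_n$ conditioned on $[\![y]\!]$. For $n\ge1$, let $Z_n(w)=\sum_y[\![y]\!](w)e^{-c(y)}Q_{n-1}(y)^{-\alpha}$. Then

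$$S_n(y\mid w)=\frac{[\![y]\!](w)\,e^{-c(y)}Q_{n-1}(y)^{-\alpha}}{Z_n(w)},\qquad Q_n(w)\propto\frac{\pi(w)}{Z_n(w)},$$

and

$$\frac{\mathbb E_\pi S_n(y\mid w)}{\mathbb E_\pi S_n(\#\mid w)}=e^{-c(y)}\frac{Q_n(y)}{Q_{n-1}(y)^\alpha}.\tag{1}$$

*Proof.* The first claim holds for $n=0$. If it holds for $n-1$, then $L_{n-1}(w\mid y)^\alpha=Q_{n-1}(w)^\alpha Q_{n-1}(y)^{-\alpha}$ on $[\![y]\!]$. The first factor cancels when $S_n$ is normalized, which gives the formula for $S_n$. Hence $L_n(w\mid y)\propto[\![y]\!](w)\pi(w)/Z_n(w)$, which completes the induction. Averaging $S_n$ over $\pi$ gives (1). ∎

**Theorem 1.** For $0\le\alpha<1$, the recursive speaker exists and gives every true option positive probability. For all $z$ and $y$,

$$g(z,y)=(1-\alpha)\log Q(y\mid z).$$

*Proof.* Convergence follows from a standard contraction argument (cf. Chizat et al., 2018). The strictly positive distributions on the support of $\pi$ are complete under Hilbert's metric,

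$$d(Q,Q')=\max_w\log\frac{Q(w)}{Q'(w)}-\min_w\log\frac{Q(w)}{Q'(w)}.$$

If every ratio $Q(w)/Q'(w)$ lies in $[m,M]$, then so does every ratio $Q(y)/Q'(y)$. The ratios of the corresponding normalizers therefore lie in $[M^{-\alpha},m^{-\alpha}]$. So the map $Q_{n-1}\mapsto Q_n$ contracts $d$ by a factor $\alpha$, and $Q_n$ converges to a strictly positive $Q_*$.

By Lemma 1, $S_n$ converges to a speaker that is positive on true options, and $Q_*$ is the posterior after $z\#$. Now take the limit in (1). Induction on the length of $z$ covers all contexts. ∎

**Example.** Let the sentences be *some* and *all*, with zero costs and $\alpha=1/2$. Suppose *some* is known to be true and *all* has probability $2/5$. The fixed point has $Q_*(\textit{all})=1/4$. An author who believes *all* says it with probability $1/2$, and says the redundant *some* with probability $1/4$. Across the corpus, however, *all* has probability $1/5$ and *some* has probability $2/5$.

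### 3.1 Discussion

The example shows why the test reverses. Each author favors an informative sentence by a factor $Q^{-\alpha}$. But the sentence is available only to authors who believe it, which contributes a factor $Q$. For $\alpha<1$, the second effect dominates.

The formula also shows that an ideal LM determines more than entailment. Given $\alpha$, it determines the share of authors who believe any sentence $y$, namely $\sum_z p(z\#)\exp\big(g(z,y)/(1-\alpha)\big)$.

## 4 Cooperative Speakers

Authors rarely try to convey their entire belief state. They answer questions and help with decisions, and their aims change as a text proceeds. We now allow for this without assuming that the decoder knows the aims.

### 4.1 Definition

A *goal* consists of a set $\mathcal A$ of listener actions and a shared utility $U:\mathcal A\times\mathcal W\to[-\infty,\infty)$. A *best response* to a distribution $\rho$ on worlds is an action whose expected utility under $\rho$ is finite and maximal.

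**Definition 4.** A goal has *sensitivity at most* $\beta\ge 0$ if

$$\mathbb E_{w\sim\nu}\big[U(a',w)-U(a,w)\big]\le\beta\,\mathrm{KL}(\nu\,\|\,\rho)$$

for every $\rho$, every best response $a$ to $\rho$, every action $a'$, and every $\nu$ supported within the support of $\rho$.

Sensitivity bounds the utility lost by acting on the belief $\rho$ when the correct belief is $\nu$.

**Example (questions).** A question under discussion is a function $f$ from worlds to answers (cf. Kao et al., 2014). The listener reports a distribution $a$ over answers, and $U(a,w)=\alpha\log a(f(w))$. The loss is at most $\alpha$ times the KL divergence between the two induced distributions over answers. By data processing, the sensitivity is at most $\alpha$.

**Example (estimates).** The listener estimates a quantity $f(w)\in[0,1]$, and $U(a,w)=-\lambda(a-f(w))^2$. The loss is at most $\lambda(\mathbb E_\nu f-\mathbb E_\rho f)^2$. By Pinsker's inequality, the sensitivity is at most $\lambda/2$.

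**Definition 5.** A speaker is *cooperative* if, for every situation $h$ and context $z$ that can occur together, there are a goal and actions $(a_y)$ such that:

1. $p(y\mid z,h,w)\propto[\![y]\!](w)\exp\big(U(a_y,w)-c(y)\big)$, with $U(a_y,w)$ finite when $y$ is true in $w$;
2. each $a_y$ is a best response to the true posterior $p(w\mid h,zy)$.

As before, $w$ ranges over the worlds possible given $(h,z)$, and $y$ over the options true in one of them. The speaker is *$\beta$-cooperative* if all these goals have sensitivity at most $\beta$.

This is a signaling equilibrium with a logit speaker (cf. McKelvey and Palfrey, 1995) who cares about the listener's actions (cf. Sumers et al., 2021). The goal may depend arbitrarily on $h$ and $z$. A recursive speaker with $\alpha<1$ is $\alpha$-cooperative, with the question $f(w)=w$. Appendix B shows that cooperative speakers exist for all question goals with $0<\alpha<1$, and for all finite continuous utilities on compact action sets.

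### 4.2 Results

**Theorem 2.** For every $\beta$-cooperative speaker with $\beta<1$, and all $z$ and $y$,

$$\log Q(y\mid z)\ \le\ g(z,y)\ \le\ (1-\beta)\log Q(y\mid z).$$

In particular, $g(z,y)=0$ if $z$ entails $y$, and $g(z,y)<0$ otherwise.

The proof, in Appendix B, compares the listener's beliefs after $y$ and after silence. The speaker's unknown normalizer cancels from their ratio. What remains is the utility gained by hearing $y$ minus the information gained, and sensitivity bounds the first by the second.

Since $y$ entails itself, $g(y,y)=0$, so $c(y)=\log p(y\#)-\log p(yy)$. Our score is therefore exactly MWL's.

**Corollary 2.1.** For these speakers and all sentences $x,y$,

$$\frac{p(xy)}{p(x\#)}\le\frac{p(yy)}{p(y\#)},$$

with equality if and only if $x$ entails $y$.

### 4.3 Discussion

As a pair approaches contradiction, its score tends to $-\infty$. The second zero described in MWL's erratum cannot occur.

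Cooperative speakers need not satisfy MWL's axiom that an entailed sentence conveys no information. An accurate listener learns something from a redundant remark, namely that the speaker may have had nothing better to say.

Merrill et al. (2024) suggest that the reversed test arises because explanations lower the cost of later sentences. Theorem 2 obtains the reversal with fixed costs. It also holds however much the hidden situation matters. This is consistent with Cheng and Cotterell (2026), whose limits concern the intended meaning of a particular utterance. Our results concern relations between conventional meanings.

## 5 Decoding Entailment from Imperfect LMs

In this section, the speaker is $\beta$-cooperative with $\beta<1$, and $\Delta=(1-\beta)\gamma$. Appendix C contains the proofs.

### 5.1 Known Costs

Suppose that costs are known, for example as a function of sentence length. Define

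$$\hat s(z,y)=\log\hat p(y\mid z)-\log\hat p(\#\mid z),$$

setting it to $-\infty$ where it is undefined.

**Theorem 3.** Let $\hat p$ be any LM with excess loss $\varepsilon$. The decoder that answers "yes" exactly when $\hat s(z,y)+c(y)\ge-\Delta/2$ satisfies

$$\mathrm{err}_\gamma\le\frac{48\,\varepsilon}{\tau\Delta^2}.$$

Nothing is assumed about the LM's architecture or training. Any generalization bound for language modeling therefore becomes a bound for learning entailment.

**Corollary 3.1.** Let $\mathcal M$ be a finite family of LMs, one of which has excess loss at most $\varepsilon_0$. From $n$ independent unlabeled texts, one can construct a decoder with

$$\mathbb E[\mathrm{err}_\gamma]\le\frac{48}{\tau\Delta^2}\left(\varepsilon_0+\frac{\log|\mathcal M|}{n}\right).$$

For a fixed architecture, $\log|\mathcal M|$ is at most the number of bits in the weights. The data requirement is thus linear in model size, and the sentences being tested need never have appeared in training. MWL's bound for counting is exponential in sentence length. Theirs applies to each fixed pair, whereas ours is an average over corpus pairs.

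### 5.2 Unknown Costs

MWL read the cost of $y$ from the text $yy$, whose probability an LM has little reason to learn. Theorem 2 offers another way. Across contexts, $\log p(y\mid z)-\log p(\#\mid z)$ never exceeds $-c(y)$, and it equals $-c(y)$ whenever $z$ entails $y$. We can therefore estimate $-c(y)$ by an upper quantile over the contexts in which $y$ naturally occurs.

Let $m(y)=\sum_zp(zy)$, and let $b(z\mid y)=p(zy)/m(y)$ be the distribution of those contexts. The *redundancy rate* of $y$ is the probability under $b(\cdot\mid y)$ that the context entails $y$.

A *backward LM* $\hat b$ predicts the context from the sentence. It can also be trained on raw text, and its excess loss is

$$\varepsilon'=\sum_y m(y)\,\mathrm{KL}\big(b(\cdot\mid y)\,\|\,\hat b(\cdot\mid y)\big).$$

For $\eta\in(0,1]$, define

$$\hat\theta(y)=\sup\Big\{\theta:\ \Pr_{z\sim\hat b(\cdot\mid y)}[\hat s(z,y)\ge\theta]\ge\eta/2\Big\}.$$

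**Theorem 4.** Consider the decoder that answers "yes" exactly when $\hat s(z,y)\ge\hat\theta(y)-\Delta/2$. The total contribution to $\mathrm{err}_\gamma$ from sentences with redundancy rate at least $\eta$ is at most

$$\frac{960\,\varepsilon}{\eta\tau\Delta^2}+\frac{50\,\varepsilon'}{\eta}.$$

This decoder uses only the two LMs and the numbers $\eta$ and $\Delta$. Merrill et al. (2024) found that at least on the order of one corpus sentence in a thousand is entailed by its context, and took this as a difficulty for the Gricean account. In Theorem 4, such redundancy is what calibrates the test.

## 6 Limits of Decoding

The positive results used limited rationality, an accurate listener, and either known costs or redundancy. None of these conditions can simply be dropped. Appendix D contains the proofs.

**Theorem 5.** Fix $\gamma\in(0,1)$ and any one of the following settings.

- **(a)** Speakers are recursive with a given $\alpha\ge1$, and costs are known.
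- **(b)** Speakers are Gricean in MWL's sense with a given $\alpha>0$, and costs are known. They address a literal listener whose prior may be inaccurate.
- **(c)** Speakers are recursive with a given $\alpha<1$, and costs are unknown.

For all large $N$, there are two languages on the same $N$ sentences and a single LM with the following properties. The LM's forward and backward excess losses tend to zero on both languages as $N\to\infty$. Yet every decoder has $\mathrm{err}_\gamma\ge\frac12-o(1)$ on one of them. The stopping probabilities are at least $1/2$ in (a), and at least $(1-\gamma)/3$ in (b) and (c).

Texts in these languages have mean length $1+o(1)$, so this is the error of guessing at random. Part (b) confirms MWL's doubts about low perplexity for their own speaker class. Part (a) and Theorem 3 give the threshold.

**Corollary 5.1.** Fix $\alpha\ge0$, $\gamma\in(0,1)$, and $0<\tau\le1/2$. For recursive speakers with known costs, there is a decoder whose worst-case error tends to zero with the excess loss if and only if $\alpha<1$.

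Zaslavsky et al. (2020) identified $\alpha=1$ as a critical point for the informativeness of optimal RSA speakers. Corollary 5.1 shows that it is also where low perplexity ceases to guarantee access to meaning. From that point on, informative speech can look almost exactly like independent random sentences.

Below the threshold, the coefficient of $\varepsilon$ in Theorem 3 is optimal up to a constant factor.

**Theorem 6.** Let $0\le\alpha<1$, let $\gamma,\tau\in(0,1/2]$, and put $\Delta=(1-\alpha)\gamma$ and $\varepsilon=4\Delta^2$. There are two languages with the same sentences and costs, recursive speakers of rationality $\alpha$, and stopping probabilities at least $\tau$, such that one LM has excess loss at most $\varepsilon$ on both. On one of them, any given decoder has

$$\mathrm{err}_\gamma\ge\frac{\varepsilon}{36\,\tau\Delta^2}.$$

## 7 Generality of Decoding

Some natural goals have infinite sensitivity. In a reference game with a fixed reward for choosing correctly, an arbitrarily small change of belief can switch the listener's choice. Entailment remains decodable for such goals if the conventions are locally optimal and speakers have many things they might say.

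Let $Z(w)$ be the normalizer in Definition 5, and let $V=\mathbb E[\log Z(w)\mid h,z]$. This is the speaker's expected utility, minus cost, plus the entropy of their choice. Call the speaker *stable* if, for every $(h,z)$, no change to a single action $a_y$ increases $V$. A goal has *stakes at most* $B$ if $U$ is finite and $|U(a,w)-U(a',w)|\le B$ for all $a,a',w$.

**Theorem 7.** Suppose a stable speaker has stakes at most $B$ and never gives any option probability above $\kappa<1$. Put $\Lambda=(1+\kappa e^B)/(1-\kappa)$. Then

$$Q(y\mid z)/\Lambda\ \le\ e^{g(z,y)}\ \le\ \Lambda-e^{-B}\big(1-Q(y\mid z)\big).$$

If $\kappa\le\gamma e^{-2B}/20$, the decoder of Theorem 3 with $\Delta=\gamma e^{-B}$ has $\mathrm{err}_\gamma\le192\,\varepsilon/(\tau\Delta^2)$.

The proof is in Appendix E. The theorem places no condition on sensitivity, and the test again points in the reversed direction.

## 8 Conclusion

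When boundedly rational speakers address listeners who understand them, an LM that predicts their text well must encode which sentences follow from their contexts. The error is linear in the excess loss and independent of the size of the language. For recursive speakers, this guarantee holds exactly when rationality is below 1.

The theory makes a testable prediction. For a fixed sentence, its log-odds against end-of-text should have a ceiling across contexts, and the contexts at that ceiling should be those that entail it. Extending the analysis to speakers who lie, or whose costs depend on context, remains open.

## A Limitations

**Speaker assumptions.** Our speakers say only what they believe, choose one sentence at a time, and share a fixed cost function. Agreement with the observed direction of the test does not establish that humans satisfy these assumptions.

**Scope of the guarantees.** The bounds weight pairs by their corpus probability, so they need not transfer to an adversarial benchmark. They do not count non-entailed pairs with credence above $1-\gamma$. They also weaken when ending the text is very unlikely. We do not claim that current LMs have small enough excess loss to make the bounds numerically useful, and Corollary 3.1 makes no claim about training time.

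## B Cooperative Speaker Proofs

### B.1 Proof of Theorem 2

First fix $h$ and $z$. Let $g_h$ and $Q_h$ be the score and credence of $y$ computed conditionally on $h$. If $y$ is false in every world possible given $(h,z)$, then $e^{g_h}=Q_h=0$.

Otherwise, let $\pi_y$ and $\pi_\#$ be the posteriors after $y$ and after $\#$. Let $\nu$ be $\pi_\#$ conditioned on $[\![y]\!]$. Every true option has positive probability, so $\pi_y$ and $\nu$ have the same support. On that support, Bayes' rule and Definition 5 give

$$\frac{\pi_y(w)}{\pi_\#(w)}=\frac{p(y\mid z,h,w)}{p(\#\mid z,h,w)}\cdot\frac{p(\#\mid z,h)}{p(y\mid z,h)}=\exp\big(U(a_y,w)-U(a_\#,w)-g_h\big).$$

Thus, at every world in the support,

$$g_h=U(a_y,w)-U(a_\#,w)-\log\frac{\pi_y(w)}{\pi_\#(w)}.\tag{2}$$

On the same support, $\pi_\#=Q_h\nu$.

*Upper bound.* Average (2) under $\pi_y$. Since $a_\#$ is a best response to $\pi_\#$, sensitivity gives

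$$g_h\le-(1-\beta)\,\mathrm{KL}(\pi_y\,\|\,\pi_\#)=-(1-\beta)\big(\mathrm{KL}(\pi_y\,\|\,\nu)-\log Q_h\big)\le(1-\beta)\log Q_h.$$

*Lower bound.* Average (2) under $\nu$. Since $a_y$ is a best response to $\pi_y$, sensitivity gives

$$g_h\ge-\beta\,\mathrm{KL}(\nu\,\|\,\pi_y)+\mathrm{KL}(\nu\,\|\,\pi_y)+\log Q_h\ge\log Q_h.$$

So $Q_h\le e^{g_h}\le Q_h^{1-\beta}$ in every situation. Finally, the two marginal quantities are averages with the same weights:

$$e^{g(z,y)}=\sum_hp(h\mid z\#)\,e^{g_h},\qquad Q(y\mid z)=\sum_hp(h\mid z\#)\,Q_h.$$

The lower bound is preserved by linearity, and the upper bound by concavity of $t\mapsto t^{1-\beta}$. Since every true option has positive probability, $Q(y\mid z)=1$ exactly when $z$ entails $y$. ∎

### B.2 Existence

**Lemma 2.** Assign to each $(h,z)$ either a question goal with $0<\alpha<1$, or a goal with compact $\mathcal A$ and finite continuous $U$. Then a stable cooperative speaker with these goals exists.

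*Proof.* We induct on the length of $z$, so the posterior $\pi$ given $(h,z)$ is already defined. Each normalizer $Z(w)$ is continuous in the actions $(a_y)$, which range over a compact set. Hence $V=\mathbb E_\pi\log Z(w)$ attains a finite maximum. Define the speaker using a maximizer.

For a question goal, we must check that utilities are finite on true options. Suppose $a_y(f(w))=0$ for some $w\in[\![y]\!]$ with $\pi(w)>0$. Replace $a_y$ by $(1-t)a_y+t\delta_{f(w)}$. Every normalizer is multiplied by at least $(1-t)^\alpha$, and $Z(w)$ increases by $e^{-c(y)}t^\alpha$. So $V$ changes by at least

$$\alpha\log(1-t)+\pi(w)\log\big(1+e^{-c(y)}t^\alpha/Z(w)\big).$$

This is positive for small $t$ because $\alpha<1$, contradicting maximality.

Now replace $a_y$ by any action $a'$. Write $P(w)=p(y\mid z,h,w)$. Let $D(w)=U(a',w)-U(a_y,w)$ on $[\![y]\!]$, and let $D(w)=0$ elsewhere. By maximality and concavity of the logarithm,

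$$0\ge\mathbb E_\pi\log(1-P+Pe^D)\ge\mathbb E_\pi[PD]=p(y\mid z,h)\,\mathbb E_{\pi_y}[D].$$

Thus $a_y$ is a best response to $\pi_y$. ∎

## C Proofs for Learning Bounds

Assume that the excess losses are finite. For options with $p(zy)>0$, put $d(z,y)=\log\big(\hat p(y\mid z)/p(y\mid z)\big)$. Call a context–sentence pair *$\lambda$-good* if $p(zy)>0$, $|d(z,y)|<\lambda$, and $|d(z,\#)|<\lambda$. Every such pair satisfies

$$|\hat s(z,y)+c(y)-g(z,y)|<2\lambda.\tag{3}$$

**Lemma 3.** For $0<\lambda\le1$, the pairs that are not $\lambda$-good have total weight $\sum p(zy)\le3\varepsilon/(\tau\lambda^2)$.

*Proof.* Let $\phi(d)=e^d-1-d\ge0$. For $|d|\ge\lambda$, we have $\phi(d)\ge\phi(-\lambda)\ge\lambda^2/3$. Since $\sum_yp(y\mid z)e^{d(z,y)}\le1$,

$$\varepsilon\ge\sum_z\sum_{\text{options }y}p(zy)\,\phi(d(z,y)).$$

Let $A$ be the sum of $p(zy)$ over context–sentence pairs with $|d(z,y)|\ge\lambda$. Let $A_\#$ be the sum of $p(z\#)$ over contexts with $|d(z,\#)|\ge\lambda$. Then $A+A_\#\le3\varepsilon/\lambda^2$.

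In each context, $\sum_{y\in\mathcal X}p(zy)\le p(z)\le p(z\#)/\tau$. The required weight is therefore at most $A+A_\#/\tau$, and the claim follows. ∎

**Proof of Theorem 3.** By Theorem 2, entailed pairs have $g=0$. Pairs with $Q\le1-\gamma$ have $g\le(1-\beta)\log(1-\gamma)\le-\Delta$. By (3), no $(\Delta/4)$-good pair is mislabeled. Apply Lemma 3. ∎

**Proof of Corollary 3.1.** We use Barron's (1987) averaging argument. Put a uniform prior on $\mathcal M$, and let $\hat p_i$ be the Bayesian predictive distribution after $i$ texts. By the chain rule,

$$\sum_{i=0}^{n-1}\mathbb E\,\mathrm{KL}(p\,\|\,\hat p_i)=\mathrm{KL}\Big(p^{\otimes n}\,\Big\|\,\frac1{|\mathcal M|}\sum_{q\in\mathcal M}q^{\otimes n}\Big)\le n\varepsilon_0+\log|\mathcal M|.$$

The inequality keeps only the best model's term in the mixture. By convexity, $\hat p=\frac1n\sum_i\hat p_i$ has expected excess loss at most $\varepsilon_0+(\log|\mathcal M|)/n$. Apply Theorem 3. ∎

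**Proof of Theorem 4.** Here "good" means $(\Delta/8)$-good. By Lemma 3, the other pairs have total weight $\mu\le192\,\varepsilon/(\tau\Delta^2)$.

Fix a sentence $y$ with redundancy rate at least $\eta$, and write $b,\hat b$ for its two context distributions. Let $F$ be the set of contexts $z$ for which $(z,y)$ is not good. Let $E$ be the set of contexts outside $F$ that entail $y$. Call $y$ *regular* if $b(F)\le\eta/4$ and $\mathrm{KL}(b\,\|\,\hat b)\le\eta/50$. By Markov's inequality, the irregular sentences have total weight

$$\sum m(y)\le\frac{4\mu}\eta+\frac{50\,\varepsilon'}\eta.$$

Suppose $y$ is regular, so that $b(E)\ge3\eta/4$. The Hellinger lower bound on KL divergence gives $\big(\sqrt{b(S)}-\sqrt{\hat b(S)}\big)^2\le\eta/50$ for every event $S$. Hence

$$\hat b(F)\le\eta\Big(\tfrac12+\tfrac1{\sqrt{50}}\Big)^2<\frac\eta2,\qquad\hat b(E)\ge\eta\Big(\tfrac{\sqrt3}2-\tfrac1{\sqrt{50}}\Big)^2>\frac\eta2.$$

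By Theorem 2 and (3), $\hat s<-c(y)+\Delta/4$ outside $F$, and $\hat s>-c(y)-\Delta/4$ on $E$. Therefore $|\hat\theta(y)+c(y)|\le\Delta/4$.

A good entailed pair now has $\hat s>-c(y)-\Delta/4\ge\hat\theta(y)-\Delta/2$. A good pair with $Q\le1-\gamma$ has $\hat s<-c(y)-3\Delta/4\le\hat\theta(y)-\Delta/2$. Both are labeled correctly. The total error is thus at most $\mu+4\mu/\eta+50\varepsilon'/\eta$, and the bound follows since $\eta\le1$. ∎

## D Lower Bound Proofs

### D.1 Languages That Resemble a Unigram Model

Fix $\sigma\in(0,1)$. The *trivial language* has $N$ sentences, one world in which all are true, and costs given by $e^{-c(y)}=\sigma/((1-\sigma)N)$. In every setting of Theorem 5, its corpus distribution is the unigram model

$$u(y\mid z)=\sigma/N,\qquad u(\#\mid z)=1-\sigma.$$

Every pair in this language is an entailment. We construct other languages for which $u$ is a good LM, although almost no corpus pair is an entailment. Call a text *simple* if it repeats no sentence, and let $\mathrm{kl}$ denote the KL divergence between Bernoulli distributions.

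**Lemma 4.** Let $p_N$ be corpus distributions on $N$ sentences. Suppose that, for constants $C$, $\tau>0$, and $s\in(0,\sigma]$:

1. $p_N(\#\mid z)\ge\tau$ and $p_N(z)\le(C/N)^{|z|}$ for all $z$;
2. for each $t$, $N^tp_N(z)\to s^t$ uniformly over simple $z$ of length $t$;
3. for each $t$ and all large $N$, $Q(y\mid z)\le1-\gamma$ whenever $zy$ is simple of length $t$.

Then $\limsup_N\mathrm{KL}(p_N\,\|\,u)\le\mathrm{kl}(s\,\|\,\sigma)/(1-s)$. Every labeling has error at least $\frac{s}{2(1-s)}-o(1)$ on either this language or the trivial one. If $s=\sigma$, the backward excess loss of $u$ also tends to zero.

*Proof.* At most $t^2N^{t-1}$ texts of length $t$ are not simple. By condition 1, their total probability tends to zero. Since $p_N(z\#)=p_N(z)-\sum_{y\in\mathcal X}p_N(zy)$, conditions 1 and 2 also give $N^tp_N(z\#)\to s^t(1-s)$ uniformly over simple texts of length $t$.

By condition 1, the log likelihood ratio of a complete text of length $t$ is at most $C'(t+1)$ for a constant $C'$. The contribution of length $t$ to the KL divergence therefore has limit superior at most

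$$s^t(1-s)\log\frac{s^t(1-s)}{\sigma^t(1-\sigma)}.$$

That contribution is also bounded above by the summable sequence $C'(t+1)(1-\tau)^t$. The reverse Fatou lemma lets us sum over $t$, which gives the first claim.

By condition 3, the label of a simple pair $zy$ of bounded length is an error in one of the two languages. For every fixed $T$, the two errors thus sum to at least

$$\sum_{zy\text{ simple},\ |zy|\le T}\min\{p_N(zy),u(zy)\}\ \longrightarrow\ \sum_{t=1}^Ts^t.$$

Letting $T$ grow proves the second claim. It also holds in expectation for randomized labelings.

Finally, let $s=\sigma$. The backward excess loss equals

$$\sum_{z,y}p_N(zy)\log\frac{p_N(zy)}{u(zy)}-\sum_ym_N(y)\log\frac{m_N(y)}{m_u(y)}.$$

The first sum has limit superior at most zero, by the same argument as above. By the log-sum inequality, the second sum is at least $M_N\log(M_N/M_u)$, where $M_N$ and $M_u$ are the mean text lengths. Dominated convergence gives $M_N\to\sigma/(1-\sigma)=M_u$. ∎

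In each construction below, the decoder receives the same input for both languages, so the lemma applies to its labels. For Theorem 5, it suffices to verify the three conditions with $s=\sigma=1/2$.

### D.2 Proof of Theorem 5(a)

Let $e^{-c(y)}=1/N$, as in the trivial language. A world is a subset of $\mathcal X$, and a sentence is true in the worlds that contain it. To sample from the prior, draw options from $u$ until the first repeated sentence or $\#$, and take the set of sentences drawn. Every subset has positive probability.

Given the resulting world $w$, its elements were drawn in uniformly random order. The final draw was $\#$ or a repeat, with probability proportional to $e^{-c}$. Define the *listing speaker* to behave in the same way. This speaker says a uniformly random true sentence not yet said, if there is one. Otherwise, they choose among $\#$ and repeats with probability proportional to $e^{-c}$. Their texts follow $u$ exactly up to and including the first repeat or $\#$.

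We show by induction on the context that this is the recursive speaker for every $\alpha\ge1$. After a repeat, or after all $N$ sentences, the posterior is a point mass and the claim is immediate.

Consider a simple context of length $t<N$. Call $\#$ and the $t$ sentences already said *old*, and call the rest *new*. The weights $e^{-c}$ of old and new options sum to $D=1+t/N$ and $F=1-t/N$, respectively. Let $J(w)$ count the new sentences true in $w$. By the sampling description of the prior, the posterior $\pi$ is symmetric in the new sentences, and

$$\pi(J=0)=\frac D2=\frac D{D+F}<1.$$

In Lemma 1, $Q_n(y)=1$ for old options. By symmetry, $Q_n(y)$ has a common value $x_n\in(0,1)$ on new sentences. The total probability of an old option under $S_n$ is $f(x_{n-1})$, where

$$f(x)=\mathbb E_\pi\left[\frac{D}{D+Jx^{-\alpha}/N}\right]>\frac{D}{D+F}\qquad(0<x\le1).$$

Summing (1) separately over new and old options gives

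$$x_n=x_{n-1}^\alpha\cdot\frac DF\cdot\frac{1-f(x_{n-1})}{f(x_{n-1})}<x_{n-1}^\alpha\le x_{n-1}.$$

This update is continuous and has no fixed point in $(0,1]$, so $x_n\to0$. By Lemma 1, $S_n$ converges to the listing speaker, which completes the induction.

This speaker has $p_N(\#\mid z)\ge1/2$ and $p_N(y\mid z)\le1/N$ in every context. For simple $z$, we have $p_N(z)=(2N)^{-|z|}$. A speaker who stops has listed their whole world, so $Q(y\mid z)=0$ for new $y$. All conditions of Lemma 4 hold. ∎

### D.3 Proof of Theorem 5(b)

MWL's speaker uses

$$p(y\mid z,w)\propto e^{-c(y)}\big(\ell(w\mid zy)/\ell(w\mid z)\big)^\alpha$$

for a listener $\ell$. A literal listener conditions its own prior on the truth of the text.

Again let worlds be subsets of $\mathcal X$, with $e^{-c(y)}=1/N$. Under the true prior, each sentence holds independently with probability $\theta=(1-\gamma)/2$. Under the listener's prior, each holds independently with probability $\theta^{1/\alpha}$. A new true sentence then has weight $1/(\theta N)$, a repeat has weight $1/N$, and $\#$ has weight 1. After $j$ distinct sentences, the normalizer is

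$$Z(z,w)=1+\frac jN+\frac{|w|-j}{\theta N}\in[1,\ 1+1/\theta].$$

The stopping probability is thus at least $\theta/(1+\theta)\ge(1-\gamma)/3$.

For each new sentence, the prior factor $\theta$ cancels the factor $1/\theta$ in its weight. So for $|z|=t$,

$$p_N(z)=N^{-t}\,\mathbb E\Big[\prod_{i=1}^t Z(z_{<i},w)^{-1}\ \Big|\ w\in[\![z]\!]\Big]\le N^{-t}.$$

Fix $t$. Conditionally on $w\in[\![z]\!]$, each normalizer tends to 2 in probability, by the law of large numbers. Bounded convergence gives $N^tp_N(z)\to2^{-t}$, and $Q(y\mid z)\to\theta<1-\gamma$ for new $y$. By symmetry, the convergence is uniform over simple texts. Lemma 4 applies. ∎

### D.4 Proofs of Theorems 5(c) and 6

Let the worlds be the subsets of $\mathcal X$ of size $k=\lfloor(1-\gamma)N\rfloor$, with the uniform prior. Let $e^{-c(y)}=K/N$ for a constant $K$.

Consider a context with $j$ distinct sentences. Permutations of the other sentences act transitively on the remaining worlds, and the recursion respects this symmetry. The posterior after stopping is therefore uniform on those worlds. So each new sentence has

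$$Q(y\mid z)=\frac{k-j}{N-j}\le1-\gamma.$$

By Theorem 1, $p_N(y\mid z)/p_N(\#\mid z)=(K/N)\,Q(y\mid z)^{1-\alpha}$. Put $r=(1-\gamma)^{1-\alpha}$. The three conditions of Lemma 4 hold with $C=K$, stopping probability at least $1/(1+K)$, and $s=rK/(1+rK)$.

For Theorem 5(c), take $K=1/r$. Then $s=1/2$, and the stopping probability is at least $(1-\gamma)/2$.

For Theorem 6, take $\sigma=1-\tau$ and $K=\sigma/(1-\sigma)\ge1/(2\tau)$. The costs now agree with those of the trivial language. Since $\gamma\le1/2$, we have $r\ge1/2$ and

$$1-r\le-(1-\alpha)\log(1-\gamma)\le(2\log2)\Delta.$$

Bounding KL divergence by $\chi^2$ divergence gives

$$\frac{\mathrm{kl}(s\,\|\,\sigma)}{1-s}\le\frac{(s-\sigma)^2}{\sigma(1-\sigma)(1-s)}=\frac{K(1-r)^2}{1+rK}\le2(1-r)^2<4\Delta^2.$$

Moreover, $\frac s{2(1-s)}=\frac{rK}2\ge\frac1{8\tau}$. For large $N$, the excess loss is therefore at most $4\Delta^2$, and the error on one language is at least $1/(9\tau)=\varepsilon/(36\tau\Delta^2)$. ∎

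## E Proof of Theorem 7

Fix $h$ and $z$, let $\pi$ be the posterior, and use the notation $g_h,Q_h$ of Appendix B. Replacing the action $a_v$ of an option $v$ by $a'$ multiplies $Z(w)$ by $1-P+PR$, where

$$P=p(v\mid z,h,w)\le\kappa,\qquad R=e^{U(a',w)-U(a_v,w)}\in[e^{-B},e^B].$$

Since $1-P+PR\ge(1-P)(1+PR)$ and $\log(1+x)\ge x/(1+x)$,

$$\log(1-P+PR)\ge-\frac P{1-\kappa}+\frac{PR}{1+\kappa e^B}.$$

Stability therefore implies

$$\mathbb E_\pi[PR]\le\Lambda\,\mathbb E_\pi[P].\tag{4}$$

First take $v=y$ and $a'=a_\#$. Then $PR=[\![y]\!](w)\,e^{-c(y)}p(\#\mid z,h,w)$, so (4) gives $Q_h\le\Lambda e^{g_h}$.

Next take $v=\#$ and $a'=a_y$. On $[\![y]\!]$, we have $PR=e^{c(y)}p(y\mid z,h,w)$. Elsewhere, $PR\ge e^{-B}P$. Dividing (4) by $p(\#\mid z,h)$ gives

$$e^{g_h}+e^{-B}(1-Q_h)\le\Lambda.$$

Both inequalities also hold when $y$ is impossible given $(h,z)$, since then $e^{g_h}=Q_h=0$. They are linear in $e^{g_h}$ and $Q_h$, so averaging over $p(h\mid z\#)$ proves the first claim.

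Now let $\Delta=\gamma e^{-B}$ and $\kappa\le\gamma e^{-2B}/20$. Then

$$\Lambda-1=\frac{\kappa(1+e^B)}{1-\kappa}\le\frac{2\Delta}{19}<\frac\Delta8.$$

Entailed pairs have $g\ge-\log\Lambda\ge-\Delta/8$. Pairs with $Q\le1-\gamma$ have $g\le\log(\Lambda-\Delta)\le-7\Delta/8$. By (3), the threshold $-\Delta/2$ makes no error on a $(\Delta/8)$-good pair. Lemma 3 gives the stated bound. ∎
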